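# A Deterministic Conditional Gradient Sliding Algorithm with Optimal Gradient, Function Value and Linear Oracle Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARCS algorithm of Wei, Gu and Huang minimizes an average of $n$ smooth convex functions with a linear oracle and *either* component gradients *or* component values. We ask what can be gained by using both, and show that function values can take the place of random sampling. With $\kappa=LD^2/\epsilon$, our Value-Tested Conditional gradient Sliding (VTCS) algorithm is deterministic and uses $\mathcal O(n\log\kappa+\sqrt{n\kappa})$ gradients, $\mathcal O(n\sqrt\kappa)$ values and $\mathcal O(\kappa)$ linear oracle calls, in any dimension. We prove that the three counts are simultaneously optimal for deterministic algorithms, up to absolute constants. A zeroth-order version attains the function query complexity of ARCS without randomness whenever $d\ge\sqrt n$.

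## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal C}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where the $f_i$ are convex and $L$-smooth, and $\mathcal C\subset\mathbb R^d$ is a convex set of diameter at most $D$ that is accessed by linear optimization. For a target accuracy $\epsilon$ we write $\kappa=LD^2/\epsilon$.

Conditional gradient sliding (CGS; Lan and Zhou, 2016) solves (1) deterministically with $\mathcal O(n\sqrt\kappa)$ component gradients. By sampling components, ARCS (Wei et al., 2021) lowers this to $\tilde{\mathcal O}(n+\sqrt{n\kappa})$, at the price of more linear oracle calls. The sampling appears indispensable, because Woodworth and Srebro (2016) proved that deterministic algorithms need $\Omega(n\sqrt\kappa)$ component queries.

That lower bound, however, charges a value and a gradient as one query. Wei et al. keep the two oracles apart. Their first-order case uses only gradients, and their zeroth-order case spends $2d$ values to imitate each gradient. This leaves a third case open.

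> *If both oracles are available and counted separately, how many of the $n\sqrt\kappa$ queries of a deterministic algorithm have to be gradients? Does saving gradients cost extra values or extra linear oracle calls?*

The answer is $\Theta(n\log\kappa+\sqrt{n\kappa})$ gradients, at no extra cost in the other two oracles. A single value cannot replace a gradient, but it can tell whether a stored gradient is still usable.

**Table 1.** Oracle complexities for convex problems. For earlier randomized methods, only the dependence on $n,d,\epsilon$ is recorded. **F** uses gradients, **Z** uses values, and **M** uses both.

| | Algorithm | Deterministic | Gradients | Values | Linear oracle |
|---|---|---|---|---|---|
| F | CGS | yes | $\mathcal O(n\sqrt\kappa)$ | – | $\mathcal O(\kappa)$ |
| F | STORC | no | $\tilde{\mathcal O}(n+\kappa^{3/2})$ | – | $\mathcal O(\kappa)$ |
| F | Varag | no | $\mathcal O(n\log\kappa+\sqrt{n\kappa})$ | – | uses projections |
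| F | ARCS | no | $\tilde{\mathcal O}(n+\sqrt{n\kappa})$ | – | $\tilde{\mathcal O}(\kappa\min\{n,\kappa\})$ |
| M | **VTCS** | yes | $\mathcal O(n\log\kappa+\sqrt{n\kappa})$ | $\mathcal O(n\sqrt\kappa)$ | $\mathcal O(\kappa)$ |
| M | **Lower bound** | yes | $\Omega(n\log\kappa+\sqrt{n\kappa})$ | $\Omega(n\sqrt\kappa)$, gradients included | $\Omega(\kappa)$ |
| Z | ARCS | no | – | $\tilde{\mathcal O}(nd+d\sqrt{n\kappa})$ | $\tilde{\mathcal O}(\kappa\min\{n,\kappa\})$ |
| Z | **VTCS** | yes | – | $\mathcal O(nd\log\kappa+d\sqrt{n\kappa}+n\sqrt\kappa)$ | $\mathcal O(\kappa)$ |

**Contributions.**

- We give a deterministic projection-free algorithm with the gradient complexity of accelerated variance reduction. To our knowledge, the best earlier dimension-free deterministic bound was $\mathcal O(n\sqrt\kappa)$, even with projections.
- We prove matching lower bounds. In particular, no dimension-independent number of values can remove the term $n\log\kappa$.
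- We extend the upper bounds to strongly convex problems and to the zeroth-order case.

## 2 Related Works

**Conditional Gradient Algorithms.** We use the sliding subroutine of Lan and Zhou (2016) unchanged. STORC (Hazan and Luo, 2016) and ARCS combine it with random sampling. The $\Omega(\kappa)$ bound on linear oracle calls is due to Jaggi (2013) and Lan (2013).

**Finite-Sum Optimization.** Katyusha (Allen-Zhu, 2017) and Varag (Lan et al., 2019) are accelerated randomized methods, and Chen et al. (2020) gave a zeroth-order version of Varag. Song et al. (2020) obtained $\mathcal O(n\log\log n+\sqrt{n\kappa})$ gradients using randomization and projections. At $\kappa=n$, Theorem 3 shows that no deterministic algorithm can match this, even with the help of values. Our lower bounds adapt the resisting-oracle chains of Woodworth and Srebro (2016), to whom the bound on total queries is due.

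Storing one minorant per component comes from SDCA (Shalev-Shwartz and Zhang, 2013) and MISO (Mairal, 2015). Solving proximal subproblems of weight about $L/n$ comes from Catalyst (Lin et al., 2015). Our outer loop has the contracting form of Doikov and Nesterov (2020). Carmon et al. (2022) removed the extra logarithm of Catalyst by a different argument from ours.

**Selective Gradient Evaluation.** The closest idea to our value test is selection by coordinate-wise duality gaps (Perekrestenko et al., 2017; Dünner et al., 2017). Their exact selection rules inspect all $n$ gaps for every update, and the rates are not accelerated. Incremental bundle methods (Emiel and Sagastizábal, 2010) and lazily aggregated gradients (Chen et al., 2018) also skip component evaluations. The new ingredient here is a cyclic scan that updates as it goes and needs only an accelerated number of passes. Its offsets resemble the multipliers of consensus ADMM (Boyd et al., 2011).

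## 3 Preliminaries

The norm is Euclidean, $x^*$ solves (1), and $f^*=f(x^*)$. An *$\epsilon$-solution* is a point $x\in\mathcal C$ with $f(x)-f^*\le\epsilon$.

**Definition.** A *$\sigma$-cut* of $\phi$ at $p$ is an affine function $m$ with $m\le\phi$ on $\mathbb R^d$ and $m(p)\ge\phi(p)-\sigma$.

### 3.1 Assumptions

**A1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**A2.** The set $\mathcal C$ is compact and convex with diameter at most $D$, and a point $x_0\in\mathcal C$ is given.

**A3.** The average $f$ is $\tau$-strongly convex. This is used only in Theorem 2.

### 3.2 Oracles

We use the three oracles of Wei et al. (2021).

- GQO returns $\nabla f_i(x)$ for a given $i$ and $x\in\mathbb R^d$.
- FQO returns $f_i(x)$ for a given $i$ and $x\in\mathbb R^d$.
- LO returns a maximizer over $\mathcal C$ of a given linear function.

Their call counts are $N_{GQO}$, $N_{FQO}$ and $N_{LO}$. In the *mixed case* all three are available, so one value and one gradient give a $0$-cut. In the *zeroth-order case* GQO is absent.

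### 3.3 Zeroth-order Cuts

In the zeroth-order case we work with

$$\tilde f_i(x)=f_i(x)+\frac{\epsilon}{2D^2}\|x-x_0\|^2$$

and the coordinate-wise estimator

$$\hat g=\sum_{j=1}^d\frac{\tilde f_i(p+\mu e_j)-\tilde f_i(p-\mu e_j)}{2\mu}\,e_j .$$

By Lemma 10, the function

$$x\mapsto\tilde f_i(p)+\langle\hat g,x-p\rangle-\sigma,\qquad \sigma=\frac{d\mu^2L^2D^2}{2\epsilon},\tag{2}$$

is a $\sigma$-cut of $\tilde f_i$ at $p$. It costs $2d+1$ values.

## 4 Algorithms and Analyses

Let $M$ be a quadratic with Hessian $\lambda I$. The procedure $\mathrm{CondG}(M,\eta)$ runs the conditional gradient method until it finds $z\in\mathcal C$ with

$$\langle\nabla M(z),z-x\rangle\le\eta\quad\text{for all }x\in\mathcal C.\tag{3}$$

It uses $\mathcal O(1+\lambda D^2/\eta)$ LO calls (Jaggi, 2013, Theorem 2; Lan and Zhou, 2016). Condition (3) is equivalent to

$$M(x)\ge M(z)+\tfrac\lambda2\|x-z\|^2-\eta\quad\text{for all }x\in\mathcal C.\tag{4}$$

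Our inner routine receives convex $2L$-smooth functions $\phi_i$, affine minorants $m_i\le\phi_i$, and a center $c$. It minimizes $F$ over $\mathcal C$ by raising the model $M\le F$, where

$$F(x)=\frac1n\sum_i\phi_i(x)+\frac\lambda2\|x-c\|^2,\qquad M(x)=\frac1n\sum_i m_i(x)+\frac\lambda2\|x-c\|^2 .$$

In the algorithm, $M$ always refers to the current $m_i$.

**Algorithm 1: $\mathrm{Sweep}((\phi_i),(m_i),c,\lambda,\theta)$**

Set $T=\lceil8\sqrt{L/\lambda}\rceil$, $\omega_t=(1+1/T)^{-2t}$ and $z^0=\mathrm{CondG}(M,\theta/T)$. Repeat the following *round*.

1. Set $V_0=M(z^0)$ and $w_1=\dots=w_n=0$.
2. For each *pass* $t=1,\dots,T$:
   - Set $q_0=z^{t-1}$.
   - For $i=1,\dots,n$:
     - Set $b_i=\dfrac{n\,q_{i-1}+\omega_t\big(z^{t-1}-(1+1/T)w_i\big)}{n+\omega_t}$, $\ p_i=b_i+\dfrac{w_i}{T}$ and $g=\nabla m_i$.
     - *Value test:* if $\phi_i(p_i)>m_i(p_i)+\theta$, replace $m_i$ by a $(\theta/9)$-cut of $\phi_i$ at $p_i$.
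     - Set $q_i=b_i-\dfrac{2}{n\lambda}(\nabla m_i-g)$.
   - Set $z^t=\mathrm{CondG}(M,\theta/T)$ and $V_t=M(z^t)$.
   - Set $w_i\leftarrow w_i+p_i-z^t$ for all $i$.
3. Set $\bar z=\frac1T\sum_{t=1}^Tz^t$, choose $t^*\in\arg\max_{0\le t\le T}V_t$, and set $\rho=V_{t^*}-V_0$.
4. Restore the $m_i$ to their state after pass $t^*$ (their state at the start of the round if $t^*=0$), and set $z^0\leftarrow z^{t^*}$.
5. If $\rho\le\theta$, return $((m_i),z^0,\bar z)$.

A gradient is needed only when the value test finds a gap larger than $\theta$. The running point $q_i$ reacts to each new cut at once, so later components are not asked to repair the same error.

The difficulty is that components are then tested at different points. The offset $w_i$ records how far the test points of component $i$ have drifted from the common iterates, and it steers them back. The small shift $w_i/T$ in $p_i$ produces an exact cancellation in Lemma 6, which is what keeps the number of passes at $\mathcal O(1+\sqrt{L/\lambda})$.

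**Algorithm 2: VTCS**

*Input:* $x_0\in\mathcal C$, a radius $R$, an accuracy $\epsilon$, affine functions $\ell_i\le f_i$, and a number $\nu$.

1. Set $\lambda=\max\{16L/n,\ \epsilon/R^2\}$, $S=\lceil5\sqrt{\lambda R^2/\epsilon}\rceil$, $\theta=\lambda R^2/S$ and $J=\lceil\log_2(S\nu/\lambda)\rceil$.
2. For each *stage* $j=J,\dots,1$:
   - Set $\lambda_j=\lambda\max\{1,2^j/S\}$ and $\theta_j=2^j\theta$.
   - Replace $(\ell_i)$ by the minorants returned by $\mathrm{Sweep}((f_i),(\ell_i),x_0,\lambda_j,\theta_j)$.
3. Set $y_0=z_0=x_0$, $\ell_i^0=\ell_i$ and $A_s=s(s+1)/2$.
4. For each *epoch* $s=1,\dots,S$:
   - Define $X_s(z)=(A_{s-1}y_{s-1}+sz)/A_s$.
   - Compute $((m_i),z_s,\bar z_s)=\mathrm{Sweep}\big((A_sf_i\circ X_s),(A_s\ell_i^{s-1}\circ X_s),z_{s-1},\lambda,\theta\big)$.
   - Set $\ell_i^s=A_s^{-1}\,m_i\circ X_s^{-1}$ and $y_s=X_s(\bar z_s)$.
5. Return $y_S$.

Every requested cut is obtained from one $\sigma$-cut of some $f_i$, provided that $\sigma\le\theta/(9A_S)$. All proofs are in the appendix.

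**Theorem 1 (Convex).** *Assume A1, A2 and $\kappa\ge2$. With the initialization in Appendix B, VTCS deterministically returns an $\epsilon$-solution at the following cost.*

- *In the mixed case,*
$$N_{GQO}=\mathcal O\big(n\log\kappa+\sqrt{n\kappa}\big),\qquad N_{FQO}=\mathcal O\big(n\sqrt\kappa\big).$$
- *In the zeroth-order case, with $\mu=c_0D\kappa^{-5/4}d^{-1/2}$ for a small absolute constant $c_0$,*
$$N_{FQO}=\mathcal O\big(nd\log\kappa+d\sqrt{n\kappa}+n\sqrt\kappa\big).$$
- *In both cases, $N_{LO}=\mathcal O(\kappa)$.*

For $\kappa\ge n\log^2n$, the mixed case saves a factor of order $\sqrt n$ in gradients over CGS. In the zeroth-order case, the last term is dominated when $d\ge\sqrt n$. In both cases, the bound on linear oracle calls is smaller than that of ARCS by a factor of order at least $\min\{n,\kappa\}$.

**Theorem 2 (Strongly convex).** *Assume A1–A3 and $\epsilon\le\tau D^2/2$, and put $K=\log(\tau D^2/\epsilon)$. Restarted as in Appendix C, VTCS deterministically returns an $\epsilon$-solution at the following cost.*

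- *In the mixed case,*
$$N_{GQO}=\mathcal O\big(n\log\kappa+K\sqrt{nL/\tau}\big),\qquad N_{FQO}=\mathcal O\big(Kn\sqrt{L/\tau}\big).$$
- *In the zeroth-order case, with $\mu$ as in Theorem 1,*
$$N_{FQO}=\mathcal O\big(nd\log\kappa+K(d\sqrt n+n)\sqrt{L/\tau}\big).$$
- *In both cases, $N_{LO}=\mathcal O(\kappa)$.*

The mixed case of Theorem 1 cannot be improved.

**Theorem 3 (Lower bounds).** *Fix $n\ge2$ and $L,D,\epsilon$ with $\kappa\ge2000$. Suppose a deterministic algorithm returns an $\epsilon$-solution of every instance satisfying A1 and A2, within finite budgets $N_{GQO},N_{FQO},N_{LO}$ that do not depend on $d$. Then*

$$N_{GQO}=\Omega\big(n\log\kappa+\sqrt{n\kappa}\big),\qquad N_{GQO}+N_{FQO}=\Omega\big(n\sqrt\kappa\big),\qquad N_{LO}=\Omega(\kappa).$$

Consequently, for any prices on the three oracles under which a gradient costs at least as much as a value, VTCS has the optimal dimension-free deterministic cost up to an absolute constant. It does not need to know the prices.

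## 5 Conclusion

We determined the joint deterministic complexity of smooth convex finite sums in gradients, values and linear oracle calls. The polynomial penalty for determinism can be paid entirely in function values, and there is no trade-off among the three optimal counts.

VTCS stores $\mathcal O(n)$ vectors and may query the components outside $\mathcal C$. Optimality is proved only for the convex mixed case, and we make no claim about empirical performance.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 2011.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.
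- T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.
- Y. Chen, A. Orvieto, A. Lucchi. An accelerated DFO algorithm for finite-sum convex functions. *ICML*, 2020.
- N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- C. Dünner, T. Parnell, M. Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. *NeurIPS*, 2017.
- G. Emiel, C. Sagastizábal. Incremental-like bundle methods with application to energy planning. *Comput. Optim. Appl.*, 2010.
- E. Hazan, H. Luo. Variance-reduced and projection-free stochastic optimization. *ICML*, 2016.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
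- G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. *NeurIPS*, 2019.
- G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
- J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.
- D. Perekrestenko, V. Cevher, M. Jaggi. Faster coordinate descent via adaptive importance sampling. *AISTATS*, 2017.
- S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
- C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.
- X. Wei, B. Gu, H. Huang. An accelerated variance-reduced conditional gradient sliding algorithm for first-order and zeroth-order optimization. arXiv:2109.08858, 2021.
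- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## Appendix A. Fundamental Lemmas

Throughout this appendix the $\phi_i$ are convex and $2L$-smooth, and $n\lambda\ge16L$. Fix a round of Algorithm 1. A superscript $t$ denotes the state at the end of pass $t$, and $t=0$ denotes the start of the round. Define

$$g_i^t=\nabla m_i^t,\qquad u_i^t=-\frac{g_i^t-g_i^{t-1}}{n\lambda},\qquad r_i^t=(m_i^t-m_i^{t-1})(p_i^t),\qquad E_t=\frac{\omega_t}{4n}\sum_i\|w_i^t\|^2 .$$

**Lemma 4.** *If $m_i$ is replaced in pass $t$, then $r_i^t\ge8\theta/9$. Otherwise $r_i^t=0$. In both cases,*

$$\phi_i(p_i^t)\le m_i^t(p_i^t)+\theta,\qquad \lambda\|u_i^t\|^2\le\frac{r_i^t}{2n}.$$

**Proof.** The inequality for $\phi_i(p_i^t)$ follows from the value test, and the case without replacement is immediate.

Suppose that $a=(\phi_i-m_i^{t-1})(p_i^t)>\theta$. The new cut has gap at most $a/9$ at $p_i^t$, so $r_i^t\ge8a/9$. Comparing both slopes with $\nabla\phi_i(p_i^t)$ by Lemma 9 gives

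$$\|g_i^t-g_i^{t-1}\|^2\le\Big(\sqrt{4La}+\sqrt{4La/9}\Big)^2=\tfrac{64}{9}La\le8Lr_i^t .$$

Hence $\lambda\|u_i^t\|^2\le8Lr_i^t/(n^2\lambda)\le r_i^t/(2n)$. ∎

**Lemma 5.** *For every pass $t$,*

$$\sum_i\Big(\langle u_i^t,b_i^t-z^t\rangle+\|u_i^t\|^2\Big)\ge E_t-E_{t-1}-\tfrac12\|z^t-z^{t-1}\|^2 .$$

**Proof.** Translate so that $z^t=0$. Write $z=z^{t-1}$ and $\tilde w_i=(1+1/T)w_i^{t-1}$, and omit the superscript on $b_i,q_i,u_i$. The updates become

$$w_i^t=\tilde w_i+b_i,\qquad q_i=b_i+2u_i,\qquad (b_i-q_{i-1})+\frac{\omega_t}{n}(b_i+\tilde w_i-z)=0 .$$

Take the inner product of the last equation with $2b_i$, and use

$$2\langle b_i,b_i-q_{i-1}\rangle\ge\|b_i\|^2-\|q_{i-1}\|^2,$$

$$2\langle b_i,b_i+\tilde w_i-z\rangle=\|w_i^t\|^2-\|\tilde w_i\|^2+\|b_i-z\|^2-\|z\|^2 .$$

This gives an upper bound on $\|b_i\|^2$, and therefore

$$4\langle u_i,b_i\rangle+4\|u_i\|^2=\|q_i\|^2-\|b_i\|^2\ge\|q_i\|^2-\|q_{i-1}\|^2+\frac{\omega_t}{n}\Big(\|w_i^t\|^2-\|\tilde w_i\|^2-\|z\|^2\Big).$$

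Sum over $i$ and divide by $4$. The claim follows from $q_0=z$, $\omega_t\le1$ and $\omega_t\|\tilde w_i\|^2=\omega_{t-1}\|w_i^{t-1}\|^2$. ∎

**Lemma 6.** *Let $\Gamma=\frac1n\sum_{t=1}^T\sum_ir_i^t$. Then*

$$F(\bar z)+\Gamma\le V_{t^*}+2\rho+5\theta .$$

**Proof.** We derive two inequalities containing

$$Z=\frac1{nT}\sum_{t=1}^T\sum_i\langle g_i^t-g_i^{t-1},w_i^{t-1}\rangle$$

and then eliminate $Z$.

*Growth of the model.* Since the $m_i$ are affine,

$$\frac1n\sum_i(m_i^t-m_i^{t-1})(b_i^t)=V_t-M^{t-1}(z^t)-\lambda\sum_i\langle u_i^t,b_i^t-z^t\rangle .$$

By (4), $M^{t-1}(z^t)\ge V_{t-1}+\frac\lambda2\|z^t-z^{t-1}\|^2-\theta/T$. With Lemmas 4 and 5, the right side is therefore at most

$$V_t-V_{t-1}+\frac\theta T-\lambda(E_t-E_{t-1})+\frac1{2n}\sum_ir_i^t .$$

Because $b_i^t=p_i^t-w_i^{t-1}/T$, the left sides sum over $t$ to $\Gamma-Z$. As $E_0=0$, we obtain

$$\tfrac12\Gamma-Z\le V_T-V_0+\theta-\lambda E_T.\tag{5}$$

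*Quality of the average.* Put $\bar g_i=\nabla\phi_i(\bar z)$. Convexity and Lemma 4 give

$$\phi_i(\bar z)\le m_i^t(z^t)+\theta+\langle g_i^t,p_i^t-z^t\rangle-\langle\bar g_i,p_i^t-\bar z\rangle .$$

We have $p_i^t-z^t=w_i^t-w_i^{t-1}$ and $w_i^0=0$. Hence $\sum_t(p_i^t-\bar z)=w_i^T$, and summation by parts gives

$$\sum_t\langle g_i^t,p_i^t-z^t\rangle=\langle g_i^T,w_i^T\rangle-\sum_t\langle g_i^t-g_i^{t-1},w_i^{t-1}\rangle .$$

Average over $i$ and $t$, apply Jensen's inequality to $\|\cdot-c\|^2$, and use $V_t\le V_{t^*}$. This yields

$$F(\bar z)\le V_{t^*}+\theta+\frac1{nT}\sum_i\langle g_i^T-\bar g_i,w_i^T\rangle-Z.\tag{6}$$

*Elimination.* Bounding $-Z$ in (6) by (5) gives

$$F(\bar z)+\tfrac12\Gamma\le V_{t^*}+V_T-V_0+2\theta+Q,$$

where

$$Q=\frac1n\sum_i\Big(\frac1T\langle g_i^T-\bar g_i,w_i^T\rangle-\frac{\lambda\omega_T}4\|w_i^T\|^2\Big).$$

Maximize over each $w_i^T$, noting that $\omega_T\ge e^{-2}>1/8$. Then apply Lemma 9, the bound $T^2\ge64L/\lambda$, and (4):

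$$Q\le\frac8{\lambda T^2}\cdot\frac1n\sum_i\|g_i^T-\bar g_i\|^2\le\frac{32L}{\lambda T^2}(F-M^T)(\bar z)\le\tfrac12\big(F(\bar z)-V_T+\theta\big).$$

It follows that $F(\bar z)+\Gamma\le2V_{t^*}+V_T-2V_0+5\theta\le V_{t^*}+2\rho+5\theta$. ∎

**Lemma 7.** *Algorithm 1 terminates. Let $M^{\rm in}$ be its input model, let $M,z,\bar z$ be its output model and points, and put $\Lambda=M(z)-\min_{\mathcal C}M^{\rm in}$. Then $z,\bar z\in\mathcal C$, conditions (3) and (4) hold with $\eta=\theta$, and*

$$F(\bar z)\le M(z)+7\theta,\qquad 0\le\Lambda\le\min_{\mathcal C}F-\min_{\mathcal C}M^{\rm in}+\theta.\tag{7}$$

*The total cost is $\mathcal O(1+\Lambda/\theta)$ units, where one unit consists of $n$ cuts, $nT$ value tests and $T+T^2\lambda D^2/\theta$ LO calls.*

**Proof.** By (4) and $M\le F$, every $V_t$ is at most $\min_{\mathcal C}F+\theta$. Each round other than the last raises $V_0$ by $\rho>\theta$. So the algorithm terminates, the values $\rho$ sum to at most $\Lambda$, and there are at most $1+\Lambda/\theta$ rounds. This also proves the bounds on $\Lambda$.

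Lemma 6 applied to the last round gives the first part of (7).

In every round $F(\bar z)\ge V_{t^*}-\theta$, so Lemma 6 also gives $\Gamma\le2\rho+6\theta$. By Lemma 4, the round requests at most $\frac98n(2\rho/\theta+6)$ cuts. It performs $nT$ tests and $T$ calls to CondG with tolerance $\theta/T$. Summing over rounds and adding the initial CondG call proves the cost bound. ∎

## Appendix B. Proof of Theorem 1

Omitting the index $i$ on an affine function denotes the average over $i$. We first prove a statement that also covers restarts.

**Lemma 8.** *Suppose that $\|x_0-x^*\|\le R\le D$, $\epsilon\le LR^2$, $\lambda\le\nu\le48L$, and that the input minorants satisfy*

$$\ell(x)+\tfrac\nu2\|x-x_0\|^2\ge f^*-\nu R^2\quad\text{for all }x\in\mathcal C.\tag{8}$$

*Then Algorithm 2 returns an $\epsilon$-solution using*

- *$\mathcal O\big(n+\sqrt{nLR^2/\epsilon}+n\log(\nu/\lambda)\big)$ cuts,*
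- *$\mathcal O\big(n\sqrt{LR^2/\epsilon}\big)$ value tests,*
- *$\mathcal O(LD^2/\epsilon)$ LO calls.*

*Moreover, the minorants $\bar\ell_i=A_S^{-1}\sum_{s=1}^Ss\,\ell_i^s\le f_i$ satisfy*

$$\bar\ell(x)\ge f^*-\frac{\lambda}{A_S}\Big(\tfrac12\|x-x_0\|^2+8R^2\Big)\quad\text{for all }x\in\mathcal C.\tag{9}$$

**Proof.** Subtract a constant from all $f_i$ and $\ell_i$ so that $f^*=0$. The functions $A_sf_i\circ X_s$ have smoothness constant $Ls^2/A_s\le2L$, so Lemma 7 applies to every call.

*Step 1: accuracy.* The output model of epoch $s$ is

$$M_s(x)=A_{s-1}\ell^s(y_{s-1})+s\,\ell^s(x)+\tfrac\lambda2\|x-z_{s-1}\|^2 .$$

Inequality (7) reads

$$A_sf(y_s)+\tfrac\lambda2\|\bar z_s-z_{s-1}\|^2\le M_s(z_s)+7\theta.\tag{10}$$

By (4) and $\ell^s\le f$, for every $x\in\mathcal C$ the right side is at most

$$A_{s-1}f(y_{s-1})+s\,\ell^s(x)+\tfrac\lambda2\|x-z_{s-1}\|^2-\tfrac\lambda2\|x-z_s\|^2+8\theta .$$

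Sum up to any $k\le S$ and use $S\theta=\lambda R^2$:

$$A_kf(y_k)+\frac\lambda2\sum_{s\le k}\|\bar z_s-z_{s-1}\|^2+\frac\lambda2\|x-z_k\|^2\le\sum_{s\le k}s\,\ell^s(x)+\frac\lambda2\|x-x_0\|^2+8\lambda R^2.\tag{11}$$

All $y_k$ lie in $\mathcal C$, so each term on the left is nonnegative. This proves (9). At $x=x^*$, the right side is at most $\frac{17}2\lambda R^2$. Hence $f(y_S)\le17\lambda R^2/S^2\le\epsilon$.

*Step 2: epochs $2,\dots,S$ cost $\mathcal O(S)$ units in total.* Let $\Lambda_s$ be the quantity of Lemma 7 for epoch $s$, and put

$$\beta_s=\ell^s(z_s),\qquad \delta_s=\lambda\|z_s-z_{s-1}\|^2 .$$

Combining (10) with (4) at $x=\bar z_s$ gives

$$A_s(f-\ell^s)(y_s)+\tfrac\lambda2\|\bar z_s-z_s\|^2\le8\theta.\tag{12}$$

Since $\delta_s\le2\lambda\|\bar z_s-z_{s-1}\|^2+2\lambda\|\bar z_s-z_s\|^2$, inequalities (11) and (12) imply $\sum_s\delta_s\le66\lambda R^2$. Also, by $\ell^s\le f$,

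$$M_s(z_s)\le A_{s-1}f(y_{s-1})+s\beta_s+\tfrac12\delta_s.\tag{13}$$

Let $s\ge2$ and $x\in\mathcal C$. Condition (3) for epoch $s-1$, multiplied by $s/(s-1)\le2$, yields

$$s\langle\nabla\ell^{s-1},x-z_{s-1}\rangle\ge-2\theta-2\lambda\|z_{s-1}-z_{s-2}\|\,\|x-z_{s-1}\|\ge-2\theta-2\delta_{s-1}-\tfrac\lambda2\|x-z_{s-1}\|^2 .$$

The input model of epoch $s$ is $M_s$ with $\ell^{s-1}$ in place of $\ell^s$. Using (12) for epoch $s-1$, we get

$$M_s^{\rm in}(x)\ge A_{s-1}f(y_{s-1})+s\beta_{s-1}-2\delta_{s-1}-10\theta .$$

Together with (13), this gives $\Lambda_s\le s(\beta_s-\beta_{s-1})+\frac12\delta_s+2\delta_{s-1}+10\theta$. Therefore

$$\sum_{s=2}^S\Lambda_s\le S\beta_S-\beta_1-\sum_{s=1}^{S-1}\beta_s+\mathcal O(\lambda R^2).\tag{14}$$

By (4) at $x^*$ and (11),

$$S\beta_S\le\tfrac\lambda2\|x^*-z_{S-1}\|^2+\theta=\mathcal O(\lambda R^2).$$

By (10) and (13),

$$-\beta_s\le-\frac{A_sf(y_s)-A_{s-1}f(y_{s-1})}{s}+\tfrac12\delta_s+7\theta .$$

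The numbers $A_sf(y_s)$ are nonnegative and vanish at $s=0$, and $1/s$ is decreasing. By summation by parts, the fractions above thus have a nonnegative sum over $s=1,\dots,k$. Hence $-\sum_{s\le k}\beta_s\le40\lambda R^2$ for every $k\le S$.

Using this for $k=1$ and $k=S-1$ in (14) gives $\sum_{s\ge2}\Lambda_s=\mathcal O(\lambda R^2)=\mathcal O(S\theta)$, as required.

*Step 3: each stage, and epoch 1, costs $\mathcal O(1)$ units.* Epoch 1 coincides with a stage $j=0$ that has $\lambda_0=\lambda$ and $\theta_0=\theta$. By (7), it suffices to show that in each stage $j=J,\dots,0$,

$$G_j:=\min_{\mathcal C}F-\min_{\mathcal C}M^{\rm in}=\mathcal O(\theta_j).$$

For $j=J$ we have $\lambda_J\ge\nu$ and $\lambda_JR^2=\theta_J$. So (8) gives $\min_{\mathcal C}M^{\rm in}\ge-\theta_J$, while $F(x^*)\le\theta_J/2$.

For $j<J$, let $F',M',z,\bar z$ be the objective and outputs of stage $j+1$, and write $\lambda'=\lambda_{j+1}$, $\theta'=2\theta_j$. If $\lambda_j=\lambda'$, then (4) and (7) give $G_j\le8\theta'$.

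Otherwise $\lambda'/2\le\lambda_j<\lambda'$ and $\lambda'R^2=\theta'$. By (4), (7) and $F'(\bar z)\ge0$,

$$\tfrac{\lambda'}2\|x^*-z\|^2\le F'(x^*)-F'(\bar z)+8\theta'\le\tfrac{17}2\theta' .$$

Consequently $\frac{\lambda'}2\|z-x_0\|^2\le18\theta'$. For $x\in\mathcal C$, inequality (4) then gives

$$M^{\rm in}(x)\ge M'(x)-\tfrac{\lambda'}4\|x-x_0\|^2\ge M'(z)-\theta'-\tfrac{\lambda'}2\|z-x_0\|^2\ge M'(z)-19\theta' .$$

Since $\min_{\mathcal C}F\le F'(\bar z)\le M'(z)+7\theta'$, we conclude that $G_j\le26\theta'$.

*Step 4: counting.* There are $\mathcal O(S+J)$ units in total, each with $n$ cuts. Since $S=\mathcal O(1+\sqrt{LR^2/(n\epsilon)})$, the bound on cuts follows.

Every proximal weight is at most $2\nu\le96L$, so a call with weight $\lambda_j$ has $T=\mathcal O(\sqrt{L/\lambda_j})$.

The epochs and the stages with $2^j\le S$ account for $\mathcal O(S)$ units. Each of these has $\mathcal O(n\sqrt{L/\lambda})$ tests and $\mathcal O\big((L/\lambda)SD^2/R^2\big)$ LO calls.

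In the remaining stages $\theta_j=\lambda_jR^2$, and the $\lambda_j>\lambda$ form a geometric sequence. Together these stages use $\mathcal O(n\sqrt{L/\lambda})$ tests and $\mathcal O\big((L/\lambda)D^2/R^2\big)$ LO calls.

Substituting $S\le6\sqrt{\lambda R^2/\epsilon}$ gives the stated totals. ∎

**Proof of Theorem 1.** Take $R=D$ and $\nu=16L$. Let $\ell_i$ be a $\sigma$-cut of $f_i$ at $x_0$, where $\sigma\le\theta/(9A_S)\le LR^2$. By smoothness and Lemma 9,

$$(f-\ell)(x)\le\sigma+\sqrt{2L\sigma}\,\|x-x_0\|+\tfrac L2\|x-x_0\|^2\le2\sigma+L\|x-x_0\|^2 .$$

So (8) holds. Moreover $1\le\nu/\lambda\le16\kappa$.

**Mixed Case.** Take $\sigma=0$. A cut costs one gradient and at most one value, and a test costs one value. Lemma 8 gives the result.

**Zeroth-order Case.** Run the algorithm on the $\tilde f_i$, with smoothness constant $2L$ and accuracy $\epsilon/2$. Since $0\le\tilde f-f\le\epsilon/2$ on $\mathcal C$, the output is an $\epsilon$-solution of (1).

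In a run with accuracy $\epsilon'$,

$$\frac{\theta}{9A_S}\ge\frac{\lambda R^2}{9S^3}\ge\frac{\epsilon'}{324S}.$$

Here $\epsilon'=\epsilon/2$ and $S=\mathcal O(\sqrt\kappa)$. The cuts (2) have $\sigma=c_0^2\epsilon/(2\sqrt\kappa)$, which is therefore small enough when $c_0$ is small. Each cut costs $2d+1$ values, and Lemma 8 gives the result. ∎

## Appendix C. Proof of Theorem 2

For $k=0,1,\dots$, run Algorithm 2 with $R_k=2^{-k}D$ and $\epsilon_k=\tau R_k^2/8$. Stop after the first run with $\epsilon_k\le\epsilon$. All runs have the same $\lambda=\max\{16L/n,\tau/8\}$.

Run $0$ is initialized as in Appendix B. Run $k+1$ starts from the output $y$ and the minorants $\bar\ell_i$ of run $k$, with $\nu=3\lambda\le48L$.

We check the hypotheses of Lemma 8 by induction. Strong convexity gives $\frac\tau2\|y-x^*\|^2\le\epsilon_k$, that is, $\|y-x^*\|\le R_{k+1}$. Thus $y$ lies within $3R_{k+1}$ of the starting point of run $k$. Since $S\ge5$, we have $A_S\ge15$, and (9) yields

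$$\bar\ell(x)\ge f^*-\frac\lambda{15}\Big(\|x-y\|^2+9R_{k+1}^2+32R_{k+1}^2\Big)\quad\text{for all }x\in\mathcal C.$$

This implies (8) with $\nu=3\lambda$.

**Mixed Case.** There are $\mathcal O(K)$ runs. Each uses $\mathcal O(n+\sqrt{nL/\tau})$ cuts and $\mathcal O(n\sqrt{L/\tau})$ tests, and run $0$ uses $\mathcal O(n\log(2L/\tau))$ further cuts. Note that $\log(L/\tau)+K=\log\kappa$. The LO bounds $\mathcal O(LD^2/\epsilon_k)$ grow geometrically, and the last $\epsilon_k$ is at least $\epsilon/4$. Their sum is therefore $\mathcal O(\kappa)$.

**Zeroth-order Case.** Apply the same scheme, with smoothness constant $2L$ and final accuracy $\epsilon/2$, to the fixed functions $\tilde f_i$. Their average is still $\tau$-strongly convex. Every run has $\epsilon_k\ge\epsilon/8$ and $S=\mathcal O(\sqrt{L/\tau})=\mathcal O(\sqrt\kappa)$. So the cuts (2) are accurate enough, as in Appendix B. ∎

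## Appendix D. Proof of Theorem 3

For the bounds on GQO and FQO, let $\mathcal C$ be the ball of radius $R=D/2$ about $x_0=0$. The answers of LO then do not depend on the objective.

The instances use orthonormal vectors that are chosen while the algorithm runs. Each is chosen orthogonal to the earlier ones and to all query points submitted so far. Vectors still unchosen at termination are also taken orthogonal to the output. This is possible for large $d$, because the budgets do not depend on $d$.

Each component in these instances has the form $\frac L8\|Bx-b\|^2$ with $\|B\|\le2$, and so satisfies A1.

**The bound $N_{GQO}=\Omega(\sqrt{n\kappa})$ for $\kappa\ge65n$.** Let $k=\lfloor\sqrt{\kappa/(65n)}\rfloor$ and $a=R/\sqrt{nk}$. Put $\xi_{i,0}=a$ and $\xi_{i,j}=\langle v_{i,j},x\rangle$ for $1\le j\le k$, and define

$$f_i(x)=\frac L8\sum_{j=0}^{k-1}(\xi_{i,j}-\xi_{i,j+1})^2 .$$

Choose $v_{i,j}$ when the $j$-th gradient query to $f_i$ is submitted. At that query point $\xi_{i,l}=0$ for $l\ge j$, so the gradient involves only chosen vectors. Values also depend only on chosen vectors. Hence all answers are consistent with the final instance.

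The feasible point $a\sum_{i,j}v_{i,j}$ shows that $f^*=0$. If $N_{GQO}\le nk/2$, then at least half of the components have $\xi_{i,k}=0$ at the output. By Cauchy–Schwarz, each of these is at least $La^2/(8k)$ there. The error is then at least $\kappa\epsilon/(64nk^2)>\epsilon$. So $N_{GQO}>nk/2$.

**A shared chain.** The next two bounds use a common construction, in which some of the queries are *counted*. Put $n'=\lfloor n/2\rfloor$ and $\pi=1-n'/n\in[\frac12,\frac23]$.

Divide the run into phases $j=0,\dots,k-1$, each ending after $n'$ counted queries. Let $I_j$ be a set of exactly $n'$ indices that contains the indices of all counted queries of phase $j$. Choose $v_{j+1}$ at the end of phase $j$. With $\xi_0=a$ and $\xi_j=\langle v_j,x\rangle$, define

$$f_i(x)=\frac L8\Big(\sum_{j:\,i\notin I_j}(\xi_j-\xi_{j+1})^2+\chi\sum_{j:\,i\in I_j}\xi_j^2\Big),\qquad\chi\in\{0,1\}.$$

During phase $j$, every query point has $\xi_l=0$ for $l>j$. The terms with index above $j$ therefore vanish, together with their gradients. A counted query has $i\in I_j$, so it can be answered consistently.

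If fewer than $kn'$ counted queries are made, the output has $\xi_k=0$.

**The bound $N_{GQO}+N_{FQO}=\Omega(n\sqrt\kappa)$.** This is the argument of Woodworth and Srebro (2016). Count all value and gradient queries, and take $\chi=0$, $k=\lfloor\sqrt{\kappa/65}\rfloor$ and $a=R/\sqrt k$. Then $f^*=0$, while $\xi_k=0$ forces

$$f\ge\frac{\pi La^2}{8k}\ge\frac{\kappa\epsilon}{64k^2}>\epsilon .$$

So $N_{GQO}+N_{FQO}\ge kn'$.

**The bound $N_{GQO}=\Omega(n\log\kappa)$.** Count only gradient queries, and take $\chi=1$, $k=\lfloor\log_9(\kappa/145)\rfloor\ge1$ and $a=R/3$.

During phase $j$, the term with index $j$ has value $\xi_j^2$ whether or not $i\in I_j$. So value queries can be answered before $I_j$ is determined. The average is

$$f=\frac L8\sum_{j=0}^{k-1}\Big(\pi(\xi_j-\xi_{j+1})^2+(1-\pi)\xi_j^2\Big).$$

Let $(\xi_1^*,\dots,\xi_k^*)$ be its unique unconstrained minimizer in these coordinates, and put $\xi_0^*=a$. The minimizer is nonnegative, since taking absolute values does not increase $f$. Stationarity gives

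$$(1+\pi)\xi_j^*=\pi(\xi_{j-1}^*+\xi_{j+1}^*)\quad(1\le j<k),\qquad \xi_k^*=\xi_{k-1}^* .$$

Thus $\xi_j^*\ge\xi_{j-1}^*/3$, and so $\xi_k^*\ge3^{-(k-1)}a=3^{-k}R$.

Comparing with the point $x=0$ gives $(1-\pi)\sum_{j=0}^{k-1}(\xi_j^*)^2\le a^2$. Hence $\sum_{j=1}^k(\xi_j^*)^2\le6a^2\le R^2$, and the minimum is attained in $\mathcal C$.

Take any point with $\xi_k=0$ and put $\zeta=\xi-\xi^*$. Expanding the quadratic about $\xi^*$ and keeping only its last summand,

$$f-f^*\ge\frac L8\Big(\pi(\zeta_{k-1}-\zeta_k)^2+(1-\pi)\zeta_{k-1}^2\Big)\ge\frac L8\,\pi(1-\pi)\,\zeta_k^2\ge\frac{\kappa\epsilon}{144\cdot9^k}>\epsilon .$$

So $N_{GQO}\ge kn'$. For $\kappa<65n$ this bound also dominates $\sqrt{n\kappa}$ up to a constant, which completes the gradient lower bound.

**The bound $N_{LO}=\Omega(\kappa)$.** Following Jaggi (2013) and Lan (2013), take $d=2(N_{LO}+1)$, $f_i=\frac L2\|x\|^2$ and $\mathcal C=\mathrm{conv}\{De_j/\sqrt2\}$. Let $x_0$ and all LO answers be vertices.

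The run is equally valid for the smaller set given by the convex hull of those vertices, so the output must lie in that hull. It thus has at most $N_{LO}+1$ nonzero coordinates, and

$$\epsilon\ge\frac{LD^2}4\Big(\frac1{N_{LO}+1}-\frac1d\Big)=\frac{LD^2}{8(N_{LO}+1)} .$$

This gives $N_{LO}\ge\kappa/8-1$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 9.** *If $\phi$ is $H$-smooth on $\mathbb R^d$ and $m\le\phi$ is affine, then for all $x$,*

$$\|\nabla\phi(x)-\nabla m\|^2\le2H(\phi-m)(x).$$

**Proof.** The function $h=\phi-m$ is nonnegative and $H$-smooth. Hence $0\le h(x-\nabla h(x)/H)\le h(x)-\|\nabla h(x)\|^2/(2H)$. ∎

**Lemma 10.** *If $\epsilon\le LD^2$, then (2) is a $\sigma$-cut of $\tilde f_i$ at $p$.*

**Proof.** The function $\tilde f_i$ is $2L$-smooth, so each coordinate of $\hat g-\nabla\tilde f_i(p)$ is at most $L\mu$ in absolute value. It is also $(\epsilon/D^2)$-strongly convex. Therefore, for all $x\in\mathbb R^d$,

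$$\tilde f_i(x)-\tilde f_i(p)-\langle\hat g,x-p\rangle\ge-L\mu\sqrt d\,\|x-p\|+\frac{\epsilon}{2D^2}\|x-p\|^2\ge-\frac{d\mu^2L^2D^2}{2\epsilon}=-\sigma .$$

So (2) is a minorant of $\tilde f_i$, and its value at $p$ is $\tilde f_i(p)-\sigma$. ∎
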